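\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ISNR}{\mathrm{ISNR}}
\newcommand{\MSNR}{\mathrm{MSNR}}
\newcommand{\RSNR}{\mathrm{RSNR}}
\newcommand{\SQNR}{\mathrm{SQNR}}

\title{Noise Folding in Compressive Sensing:\\ A Proof Without Inverses or Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A compressive sensing (CS) receiver pays for its low sampling rate with extra noise. Davenport, Laska, Treichler, and Baraniuk proved that subsampling a sparse signal in white noise by a factor $\rho$ divides the SNR of oracle-assisted recovery by a factor between $\rho/(1+\delta)$ and $\rho/(1-\delta)$, where $\delta$ is the restricted isometry constant. The usual proof solves the least-squares problem and then bounds the spectrum of the solution operator. We obtain the same theorem with neither step, by applying the restricted isometry property to the recovery error itself. We also shorten the proof of their dynamic range bound for a uniform quantizer and slightly improve that bound.
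\end{abstract}

\section{Introduction}

\emph{Compressive sensing} (CS) acquires a sparse signal from a small number of linear measurements. Each measurement collects noise from the whole band, including the parts that the signal does not occupy. This effect is called \emph{noise folding}. The main theorem of Davenport, Laska, Treichler, and Baraniuk \cite[Theorem~4.3]{DLTB} shows that it costs $3$dB of signal-to-noise ratio (SNR) per octave of subsampling, even when the support of the signal is revealed to the recovery algorithm.

We give a direct proof of this theorem, with the same hypotheses and constants. The idea is to measure the recovery error with the sensing matrix. The measured error is an orthogonal projection of the noise, so its expected energy can be computed in one line. The error is also sparse, so measuring it nearly preserves its energy. Both facts are classical, and we credit them in Section~\ref{ssec:fold}. Our contribution is to observe that together they give the whole two-sided theorem, so that the spectral analysis of the oracle can be dropped.

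Section~\ref{sec:bg} fixes notation. Section~\ref{sec:noise} proves the noise folding theorem and compares the proof with earlier ones. Section~\ref{sec:dr}, which is independent of the rest, treats dynamic range, and Section~\ref{sec:conc} concludes.

\section{Compressive Sensing Background}
\label{sec:bg}

\subsection{CS signal acquisition}

We use the notation of \cite{DLTB}. The signal is a fixed vector $\alpha\in\real^B$ whose support $\Lambda$ has $W\ge1$ elements. It is measured by a fixed $M\times B$ matrix $R$, and $\rho=B/M$ is the \emph{subsampling factor}. Norms are Euclidean unless marked otherwise. The matrix has the \emph{restricted isometry property} (RIP) \cite{CT05} of order $W$ with constant $\delta\in(0,1)$ if
\begin{equation}\label{eq:rip}
(1-\delta)\|v\|^2\le\|Rv\|^2\le(1+\delta)\|v\|^2
\end{equation}
for every $v$ with at most $W$ nonzero entries. We write the proofs for real data. In Section~\ref{sec:noise}, complex data require only conjugate transposes in place of transposes and squared moduli in place of squares.

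\subsection{Oracle-assisted recovery}

Given measurements $y$, the \emph{oracle-assisted} estimate $\widehat\alpha$ minimizes $\|Rv-y\|$ over all $v$ that vanish outside $\Lambda$. By \eqref{eq:rip}, $R$ is injective on these vectors. Hence the minimizer is unique, and the subspace
\[
V=\{Rv:\ v\text{ vanishes outside }\Lambda\}
\]
has dimension $W$. In \cite{DLTB} this least-squares solution is written as $R_\Lambda^\dagger y$, where $R_\Lambda$ consists of the columns indexed by $\Lambda$. We will use only its definition: $R\widehat\alpha$ is the point of $V$ nearest to $y$, that is, the orthogonal projection of $y$ onto $V$.

\section{Impact of White Noise on Oracle-Assisted Recovery}
\label{sec:noise}

\subsection{Noise model and performance metrics}

A zero-mean random vector $n$ is \emph{white} with variance $\sigma^2>0$ if $\E(nn^T)=\sigma^2I$. For every fixed vector $w$ we then have
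\begin{equation}\label{eq:white}
\E\langle w,n\rangle^2=w^T\E(nn^T)w=\sigma^2\|w\|^2 .
\end{equation}
The entries need not be Gaussian or independent. With $n$ denoting noise added to the signal, the \emph{input}, \emph{recovered}, and \emph{measurement} SNRs of \cite{DLTB} are
\[
\ISNR=\frac{\|\alpha\|^2}{\E\|n|_\Lambda\|^2},\qquad
\RSNR=\frac{\|\alpha\|^2}{\E\|\widehat\alpha-\alpha\|^2},\qquad
\MSNR=\frac{\|R\alpha\|^2}{\E\|y-R\alpha\|^2}.
\]
Here $n|_\Lambda$ is the restriction of $n$ to $\Lambda$, so $\E\|n|_\Lambda\|^2=W\sigma^2$.

\subsection{Noise folding in CS}
\label{ssec:fold}

\begin{thm}[Theorem 4.3 of \cite{DLTB}]\label{thm:fold}
Let $R$ have the RIP of order $W$ with constant $\delta$, and let its rows be orthogonal with norm $\sqrt\rho$, so that $RR^T=\rho I$. If $y=R(\alpha+n)$ with $\alpha$ $W$-sparse and $n$ zero-mean and white, then oracle-assisted recovery gives
\[
\frac{\rho}{1+\delta}\le\frac{\ISNR}{\RSNR}\le\frac{\rho}{1-\delta}.
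\]
\end{thm}

\begin{proof}
Put $h=\widehat\alpha-\alpha$. Since $R\alpha\in V$, the vector $Rh$ is the orthogonal projection of $y-R\alpha=Rn$ onto $V$. For any orthonormal basis $u_1,\dots,u_W$ of $V$, \eqref{eq:white} and $RR^T=\rho I$ therefore give
\begin{equation}\label{eq:key}
\E\|Rh\|^2=\sum_{i=1}^W\E\langle u_i,Rn\rangle^2
=\sigma^2\sum_{i=1}^W\|R^Tu_i\|^2=\rho W\sigma^2 .
\end{equation}
Every realization of $h$ vanishes outside $\Lambda$, so we may set $v=h$ in \eqref{eq:rip} and take expectations:
\[
(1-\delta)\,\E\|h\|^2\le\rho W\sigma^2\le(1+\delta)\,\E\|h\|^2 .
\]
This is the claim, because $\ISNR/\RSNR=\E\|h\|^2/(W\sigma^2)$.
\end{proof}

In words, the loss is \emph{exactly} $\rho$ when the error is measured through $R$. The constant $\delta$ enters only when we return to the Euclidean norm. Thus the loss is $10\log_{10}\rho$ dB up to an offset controlled by $\delta$, which is the rule of $3$dB per octave.

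Noise folding under the RIP goes back to \cite{TDB} and \cite{Dav}. The proof in \cite{DLTB} shows that $Rn$ is white and writes the error using $R_\Lambda^\dagger$. It converts the expected squared error to a trace, then to a Frobenius norm, and then to a sum of squared singular values. These are bounded by a lemma quoted from \cite{Dav}. The shortest earlier argument that we know is the oracle calculation of Cand\`es and Tao \cite[Section~1.3]{CT07}, also used in \cite{BEE,GE}. In the present setting it reads
\begin{equation}\label{eq:old}
h|_\Lambda=(R_\Lambda^TR_\Lambda)^{-1}R_\Lambda^TRn,\qquad
\E\|h\|^2=\rho\sigma^2\,\mathrm{Tr}\big((R_\Lambda^TR_\Lambda)^{-1}\big).
\end{equation}
To use it, one solves the normal equations and propagates the noise covariance through the solution. One then translates the RIP into eigenvalue bounds for $R_\Lambda^TR_\Lambda$ and passes to the eigenvalues of the inverse. The proof above never forms this matrix or its inverse, and it uses the RIP only in its defining form. Its one calculation is \eqref{eq:key}. What it gives up is the exact formula \eqref{eq:old}, which the theorem does not need.

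The ingredients come from regression. Identity \eqref{eq:key} is an instance of the textbook fact that the expected prediction error of least squares is the noise variance times the dimension \cite{Bach}. Deducing an upper bound on estimation error from one on prediction error is also standard; see \cite[Chapter~2]{Rig} for least squares and \cite{BRT} for the Lasso. Within CS, the projection onto $V$ appears in a deterministic analysis of the oracle in \cite[Section~4.4]{CGO}, and the RIP is applied to the sparse error of the Lasso to obtain two-sided bounds in \cite{FTZ}. We have not seen Theorem~\ref{thm:fold} proved in this way, but we claim no novelty for these tools.

Other work addresses neighboring questions. Arias-Castro and Eldar \cite{AE} treat matrices with nearly orthogonal rows by whitening. Cand\`es and Davenport \cite{CD} prove minimax lower bounds for arbitrary matrices under Gaussian noise. Coluccia, Roumy, and Magli \cite{CRM} average the oracle error over a Gaussian matrix using Wishart moments.

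\subsection{Relation to the MSNR}

In \cite{DLTB}, Theorem~\ref{thm:fold} is deduced from two results involving the MSNR. We needed neither, but they follow just as quickly, as shown in the Appendix.

\begin{thm}[Theorems 4.1 and 4.2 of \cite{DLTB}]\label{thm:msnr}
Let $R$ have the RIP of order $W$ with constant $\delta$, and let $\alpha$ be $W$-sparse.
\begin{enumerate}
\item[(i)] If $y=R\alpha+e$ with $e$ white of variance $\sigma_e^2$, then
\[
\frac{W\sigma_e^2}{1+\delta}\le\E\|\widehat\alpha-\alpha\|^2\le\frac{W\sigma_e^2}{1-\delta},
\qquad
\frac{1-\delta}{1+\delta}\,\frac MW\le\frac{\RSNR}{\MSNR}\le\frac{1+\delta}{1-\delta}\,\frac MW .
\]
\item[(ii)] If $RR^T=\rho I$ and $y=R(\alpha+n)$ with $n$ white of variance $\sigma^2$, then $Rn$ is white of variance $\rho\sigma^2$, and
\[
(1-\delta)\frac WB\le\frac{\MSNR}{\ISNR}\le(1+\delta)\frac WB .
\]
\end{enumerate}
\end{thm}

\section{Dynamic Range of a Uniform Quantizer}
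\label{sec:dr}

\subsection{Quantizer model and performance metrics}

The benefit that \cite{DLTB} weighs against noise folding is that slower sampling permits finer quantization. A $b$-bit midrise quantizer $Q_b$ with step $\Delta$ and saturation level $G=2^{b-1}\Delta$ acts entrywise and satisfies
\begin{equation}\label{eq:quant}
|s-Q_b(s)|\le\max\{\Delta/2,\ |s|-G+\Delta/2\}\qquad(s\in\real).
\end{equation}
For nonzero $x\in\real^B$, the signal-to-quantization noise ratio and the peak-to-average ratio are
\[
\SQNR(x)=\frac{\|x\|^2}{\|x-Q_b(x)\|^2}\in(0,\infty],\qquad
\gamma(x)=\frac{\sqrt B\,\|x\|_\infty}{\|x\|}\ge1 .
\]
As in \cite{DLTB}, fix a target $C$ with $1<C\le(2G/\Delta)^2/\gamma(x)^2$. Consider the largest interval of scalings $\beta>0$ that contains $G/\|x\|_\infty$ and on which $\SQNR(\beta x)\ge C$. The \emph{dynamic range} $\mathrm{DR}_C(x)$ is the squared ratio of its upper endpoint to its lower endpoint.

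\subsection{A bound on the dynamic range}

\begin{thm}\label{thm:dr}
Put $L=2G/\Delta$ and $a=\gamma(x)\sqrt C$, so that $1<a\le L$. Then
\[
\mathrm{DR}_C(x)\ge\left(\frac{L-1}{a-1}\right)^2\ge\frac{L^2-1}{a^2-1}.
\]
\end{thm}

\begin{proof}
Let $t=\beta\|x\|_\infty$. Since $B(t/a)^2=\|\beta x\|^2/C$, the target is met whenever every entry of $\beta x$ is quantized with error at most $t/a$. By \eqref{eq:quant}, it suffices that $\Delta/2\le t/a$ and $t-G+\Delta/2\le t/a$, that is,
\[
\frac{a\Delta}{2}\le t\le\frac{a\,(G-\Delta/2)}{a-1}.
\]
At $t=G$ both conditions reduce to $a\le L$, so this interval contains $G$. Its endpoints have ratio $(L-1)/(a-1)$, which proves the first inequality. The second follows from $(L-1)/(a-1)\ge(L+1)/(a+1)$, which is again equivalent to $a\le L$.
\end{proof}

The rightmost expression is the bound of \cite[Theorem~5.1]{DLTB}, and the middle one is strictly larger when $a<L$. Both grow by about $6$dB per bit. The use of the worst entrywise error is taken from \cite{DLTB}. There the squared saturation error is expanded and then relaxed, whereas we take square roots first and solve two linear inequalities.

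\section{Conclusions}
\label{sec:conc}

Both sides of the tradeoff studied in \cite{DLTB} have short explanations.
\begin{itemize}
\item The oracle retains $W$ directions of the measured noise, each with variance $\rho\sigma^2$. One application of the RIP to the error turns this count into the noise folding theorem.
\item The dynamic range bound for a quantizer amounts to two linear constraints on the peak amplitude, one for rounding and one for saturation.
\end{itemize}

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:msnr}]
Let $r=\|R\alpha\|^2/\|\alpha\|^2$, which lies in $[1-\delta,1+\delta]$ by \eqref{eq:rip}.

For (i), put $h=\widehat\alpha-\alpha$ and let $u_1,\dots,u_W$ be an orthonormal basis of $V$. Now $Rh$ is the projection of $e$ onto $V$, so $\E\|Rh\|^2=\sum_i\E\langle u_i,e\rangle^2=W\sigma_e^2$. Setting $v=h$ in \eqref{eq:rip} and taking expectations gives the first pair of bounds. The second pair follows from $\RSNR/\MSNR=M\sigma_e^2/(r\,\E\|h\|^2)$.

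For (ii), $Rn$ has mean zero and covariance $\sigma^2RR^T=\rho\sigma^2I$. Hence $\MSNR/\ISNR=rW\sigma^2/(M\rho\sigma^2)=rW/B$.
\end{proof}

\end{document}
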